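\documentclass[journal,final,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rev}[1]{\lVert #1\rVert_\Delta}
\allowdisplaybreaks

\begin{document}
\title{Replacing rate limits on forecasts by amplitude conditions in distributed model predictive control of meshed electric networks with storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prosumers that run local predictive controllers and exchange voltage predictions once per sample face two kinds of changing information: their forecasts and their neighbours' plans. The recursive feasibility theorem of Baldivieso Monasterios \emph{et al.} for this scheme assumes that both change slowly, although the plans are produced by the closed loop itself. We replace that assumption by conditions on the problem data, for AC networks with resistive-inductive lines, a stiff grid connection and one battery per prosumer. Bounded forecasts and tariffs may then change arbitrarily between samples, for any horizon $N\ge2$, with no terminal, tightened or consistency constraints. First, if the voltage limits imply the power and current ratings, stored energy is penalised quadratically and the batteries are large enough, we construct a positively invariant set under an explicit bound on the net injections. In the linearised model with uniform $R/X$ ratio, this bound is, up to the case of equality, necessary for every controller. Second, for arbitrary ratings, separable quadratic operating costs and convex tariffs, with either unpriced reactive power or uniform $R/X$, we prove recursive feasibility when injections, tariff slopes and initial deviations lie below a threshold independent of the horizon. The proof rests on a conservation law for plan revisions.
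\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{eer-to-peer} energy trading leaves each prosumer in charge of its own battery, while the network couples the consequences of all decisions. A simple architecture for this situation was proposed in \cite{source}. Each prosumer solves its own Optimal Control Problem (OCP), using a negotiated tariff, forecasts of generation and demand, and the voltages last announced by its neighbours. There are no iterations between samples and no terminal conditions. The main result on this Model Predictive Control (MPC) scheme, \cite[Theorem~5 and Corollary~1]{source}, states that sublevel sets of the local value functions are positively invariant, so that the OCPs remain feasible.

The key hypothesis, \cite[Assumption~6]{source}, limits how far the information received by a node may move in one step. The limit is given through unspecified comparison functions, and it excludes abrupt forecast corrections. It also applies to the neighbours' voltage plans, so it assumes part of the closed-loop behaviour to be established. This matters, since a plain exchange of plans can destabilise a power network \cite{venkat}.

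The argument in \cite{source} extends the linear preview theory of \cite{preview}, which was also developed in \cite{twolayer} into a non-iterative voltage controller for DC converters without a weak coupling assumption. For a single controller, inherent robustness is known with terminal conditions and no hard state constraints \cite{allan}, and uniformly over long horizons under input constraints \cite{moldenhauer}. The effect of forecast errors is bounded in \cite{lin} under decaying sensitivity estimates for the OCP. Guarantees for non-iterative distributed MPC usually come from changing the OCP, through consistency constraints \cite{dunbar}, tubes \cite{farina} or contracts \cite{lucia}. The recent scheme of \cite{noroozi} uses tightening and a terminal inequality, and its feasibility theorem assumes that a margin condition and a terminal test hold at every transition. We know of no result that proves recursive feasibility of the whole network, for the plain scheme of \cite{source} and unrestricted forecast updates, from the problem data alone.

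Our proofs draw on two other bodies of work. That a quadratic penalty saturates the control when a buffer is nearly full or empty is the principle of backpressure control \cite{tassiulas}. It is used for one-step storage dispatch in \cite{qin}, and a centralised predictive version for queues is analysed in \cite{schoeffauer}. We combine it with the workload coordinates of open queueing networks \cite{harrison}; set-invariance conditions for buffers with unknown bounded demand go back at least to \cite{blanchini}. That an optimal plan redistributes a change in supply without amplifying it is the ripple property of network flows \cite{granot}, and plan revisions are modelled in this way in \cite{graves}. Here that property must survive a receding horizon and the cycles of a meshed network.

This paper makes three contributions.
\begin{itemize}
\item Theorem~\ref{thm:large} gives an explicit positively invariant set for the nonlinear network under arbitrary bounded forecasts. It requires that the voltage limits imply the other ratings, that stored energy carries a quadratic penalty, and that explicit load and capacity conditions hold. The rest of the cost need only be bounded and lower semicontinuous, and the voltage limits may be active.
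\item Theorem~\ref{thm:small} covers arbitrary ratings and capacities when the data are small, with constants independent of the horizon. It requires separable quadratic operating costs, convex tariffs, smooth battery losses, and either unpriced reactive power or a uniform $R/X$ ratio. Neither theorem restricts the neighbours' revisions.
\item Section~\ref{sec:eval} shows that, in the linearised model with uniform $R/X$, no controller can improve the load condition of Theorem~\ref{thm:large} or the leading term of Theorem~\ref{thm:small}, and that the dependence of the latter on network size has the right exponent. Two examples explain why hypotheses beyond those of \cite{source} are needed.
\end{itemize}

\textbf{\emph{Notation}}: The imaginary unit is $\jmath$ and $^*$ denotes conjugation. Inequalities, moduli and maxima of vectors are componentwise. Gradients with respect to a complex variable identify $\mathbb C$ with $\Rset^2$. The node index is dropped when only one node is involved.

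\section{Physical layer}

We use the electrical model of \cite{source} with three simplifications: the utility voltage is stiff, there are no shunt admittances, and the renewable output is exogenous and merged with the load. The network is a connected graph on $\mc V=\{0\}\cup\mc V_I$, where $0$ is the utility and $\mc V_I$ is the set of prosumers.

\subsubsection{System model}
Prosumer $i$ has net injection $w_i$ (generation minus load), battery output $u_i$ and active export $P_i$. Its stored energy $x_i$, measured from a reference level, satisfies
\begin{equation}
x_i^+=x_i-u_i+\chi_i(x_i,u_i),\qquad P_i=w_i+u_i .
\label{eq:battery}
\end{equation}
The sampling period is the unit of time, and the continuous function $\chi_i$ accounts for losses. A battery with internal resistance and a charge-dependent open-circuit voltage has this form, with $\chi_i$ of second order in $u_i$.

\begin{assumption}[Forecasts]
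At time $t$, node $i$ holds a forecast $w_{i,0}(t),\dots,w_{i,N-1}(t)$, where $N\ge2$, $w_{i,0}(t)=w_i(t)$ and $|w_{i,k}(t)|\le\bar w_i$.
\label{as:forecast}
\end{assumption}
This assumption is in force throughout. It imposes no relation between forecasts issued at different times.

\subsubsection{Network model}
Each line has an admittance $Y_{ij}=Y_{ji}\ne0$ with $\re Y_{ij}\ge0\ge\im Y_{ij}$, and $Y_{ij}=0$ if there is no line. The voltages are $v_i\in\mathbb C$, with $v_0=1$. Let $Y_i=\sum_{j\in\mc V}Y_{ij}$ and, for $i,j\in\mc V_I$,
\[
\omega_i=Y_i(v_i-1),\quad p_i=\re\omega_i,\quad T_{ij}=Y_{ij}/Y_j,\quad b=T\omega .
\]
The AC power flow $P_i-\jmath Q_i=v_i^*\sum_jY_{ij}(v_i-v_j)$ becomes
\begin{equation}
P_i-\jmath Q_i=\omega_i-b_i+\psi_i(\omega_i,b_i),
\label{eq:flow}
\end{equation}
where $\psi_i(\omega,b)=(\omega/Y_i)^*(\omega-b)$. We also refer to $\omega_i$ as a voltage. The \emph{linear model} is obtained by setting $\chi_i=\psi_i=0$. The network is \emph{uniform} if all lines have the same $R/X$ ratio, in which case $T$ is real.

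\begin{lemma}
We have $|Y_{ij}|\le|Y_j|$. The matrix $A=\re T$ is nonnegative and has spectral radius less than one.
\label{lem:walk}
\end{lemma}
\begin{proof}
All admittances lie in one closed quadrant, so $\re(Y_{ij}Y_{lj}^*)\ge0$, and hence $|Y_j|^2\ge\re(Y_{ij}Y_j^*)\ge|Y_{ij}|^2$. The numbers $\re(Y_{ij}/Y_j)$, $i\in\mc V$, therefore form a probability vector that is positive on the neighbours of $j$. Thus $A^\top$ is the transition matrix of a random walk killed at node $0$. This node is reachable from every other, so $A^m\to0$.
\end{proof}

We write
\[
G=(I-A)^{-1}=\sum_{m\ge0}A^m,\qquad H=\max_i\sum_jG_{ij}\ge1 .
\]
Since $G$ is nonnegative, $y\le Ay+c$ implies $y\le Gc$.

\subsubsection{Control objective}
The network must respect, at all times, the storage and voltage limits
\begin{equation}
|x_i|\le\bar x_i,\qquad |\omega_i|\le\bar\omega_i:=|Y_i|\bar v_i,
\label{eq:limits}
\end{equation}
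and the \emph{ratings}
\begin{equation}
|u_i|\le\bar u_i,\quad|Q_i|\le\bar Q_i,\quad|Y_{ij}(v_i-v_j)|\le\bar I_{ij}.
\label{eq:ratings}
\end{equation}
All these bounds are positive.

\section{Peer-to-peer framework}

\subsubsection{Local OCP}
A subscript $k$ denotes the value planned at time $t$ for time $t+k$. As in \cite{source}, the present voltage belongs to the measured state, and the neighbours' voltages are taken from their previous plans:
\begin{equation}
\begin{gathered}
x_{i,0}(t)=x_{i,1}(t-1),\qquad\omega_{i,0}(t)=\omega_{i,1}(t-1),\\
b_{i,k}(t)=\textstyle\sum_jT_{ij}\,\omega_{j,k+1}(t-1).
\end{gathered}
\label{eq:links}
\end{equation}
We complete each announced plan by the reference voltage, $\omega_{j,N}=0$. The problem $\mathbb P_i(t)$ is
\begin{equation}
\min_{\omega_1,\dots,\omega_{N-1}}\ \sum_{k=0}^{N-1}\Bigl(\frac{q_i}{2}x_{k+1}^2+\gamma_{i,k,t}\Bigr),\qquad q_i>0,
\label{eq:ocp}
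\end{equation}
subject to \eqref{eq:battery}--\eqref{eq:ratings} at every stage, with the forecast and the announced voltages in place of the true values. The storage limit is imposed on $x_1,\dots,x_N$. The term $\gamma_{i,k,t}$ is a function of $(x_k,u_k,\omega_k,P_k,Q_k)$.

All nodes solve their problems in parallel, and the plant follows $x_i(t)=x_{i,0}(t)$ and $\omega_i(t)=\omega_{i,0}(t)$. The \emph{initial data} are $x_{i,1}(-1)=x_i(0)$ and the plans $\omega_{i,k}(-1)$, which respect the voltage limits. If they vanish, the loop starts \emph{from rest}.

\begin{definition}[Recursive feasibility]
The network is \emph{recursively feasible} if $\mathbb P_i(t)$ has a solution for all $i\in\mc V_I$ and $t\ge0$, whichever minimisers were selected earlier.
\end{definition}
Stage $0$ uses the true injections and the true neighbouring voltages. Recursive feasibility therefore implies that the physical network satisfies \eqref{eq:flow}--\eqref{eq:ratings}.

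\subsubsection{Market layer}
The term $\gamma_{i,k,t}$ contains the operating costs and the negotiated tariff. We do not model the negotiation. Its outcome may change at every sample within the classes specified below, and need not be an equilibrium.

\section{Feasibility analysis}

We first treat networks in which the voltage limits are the restrictive constraints, and then networks with arbitrary ratings.

\subsection{Voltage-limited networks}

\begin{assumption}
For each $i\in\mc V_I$:
\begin{enumerate}
\item the ratings \eqref{eq:ratings} hold whenever $|\omega|\le\bar\omega$ and $|w_i|\le\bar w_i$;
\item $x\mapsto x+\chi_i(x,u)$ is nondecreasing on $[-\bar x_i,\bar x_i]$ for $|u|\le\bar u_i$;
\item each $\gamma_{i,k,t}$ is lower semicontinuous, and any two of its values on the constraint set differ by at most $\Theta_i$.
\end{enumerate}
\label{as:large}
\end{assumption}

Let $e_i$ be the smallest number such that
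\begin{equation}
\bigl|x_i^+-x_i-w_i+p_i-(Ap)_i\bigr|\le e_i
\label{eq:defect}
\end{equation}
whenever $|x_i|\le\bar x_i$, $|w_i|\le\bar w_i$ and $|\omega|\le\bar\omega$. By \eqref{eq:battery} and \eqref{eq:flow}, with $\bar v_0=0$ and the maximum taken over the same set,
\[
e_i\le\max|\chi_i|+\bar v_i\sum_j|Y_{ij}|(\bar v_i+\bar v_j)+\sum_j|\im T_{ij}|\,\bar\omega_j .
\]
The last sum vanishes in a uniform network, and then $e=0$ in the linear model. Our \emph{load condition} is
\begin{equation}
g+2e<\bar\omega,\qquad\text{where }g=G(\bar w+e).
\label{eq:load}
\end{equation}
When it holds, fix a vector $a$ with $g<a<\bar\omega-2e$ and set
\begin{align*}
\vartheta&=\bar\omega-2e-a, & c&=\bar w+e+(I+A)\bar\omega,\\
d&=\max\{0,\bar w+e+A\bar\omega-a\}, & \mu_i&=d_i/(a_i-g_i).
\end{align*}
By \eqref{eq:defect}, $x_i$ moves by at most $c_i$ in one step. It rises by at most $d_i$ if $p_i\ge a_i$, and falls by at most $d_i$ if $p_i\le-a_i$. The same is true along predictions. Finally, choose
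\[
K_i\ge c_i+Nd_i+\frac{N\Theta_i}{q_i\vartheta_i},\qquad\bar z=G(K+2\bar\omega).
\]
The next lemma shows that a node whose charge is beyond $\pm K_i$ drives its voltage close to the limit, whatever it has been told about the future.

\begin{lemma}
Let Assumption~\ref{as:large} and \eqref{eq:load} hold. Suppose that all announced voltages respect their limits, and that the state $x_1$ fixed by stage $0$ satisfies $|x_1|\le\bar x_i-Nd_i$. Then $\mathbb P_i(t)$ has a solution, and every solution satisfies
\begin{equation}
\pm x_1>K_i\ \Longrightarrow\ \pm p_1\ge a_i .
\label{eq:push}
\end{equation}
\label{lem:push}
\end{lemma}
\begin{proof}
At any stage $k\ge1$, the choice $\omega_k=\bar\omega$ gives $x_{k+1}-x_k\le d$, and $\omega_k=-\bar\omega$ gives $x_{k+1}-x_k\ge-d$. By continuity, some choice in between gives $|x_{k+1}-x_k|\le d$. These choices form a feasible plan, since the ratings hold automatically. The feasible set is compact, so a minimiser exists.

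Suppose that a minimiser has $x_1>K$ and $p_1<a$. We construct a better plan. Take $\omega_1'=\bar\omega$. By \eqref{eq:defect},
\[
x_2-x_2'>\vartheta,\qquad x_2'\ge x_1-c>Nd+\frac{N\Theta}{q\vartheta}.
\]
Now let $2\le k\le N-1$ and $0<x_k'<x_k$. By monotonicity, the original voltage $\omega_k$ takes $x_k'$ to a state no larger than $x_{k+1}$. If some admissible voltage takes $x_k'$ exactly to $x_{k+1}$, use it and follow the original plan afterwards. Otherwise, by continuity, all admissible voltages lead below $x_{k+1}$. In that case use $\omega_k'=-\bar\omega$, which gives $x_k'-d\le x_{k+1}'<x_{k+1}$. The new states remain positive until the plans merge, because $x_2'>Nd$.

Each new state thus equals $x_k$ or lies in $(0,x_k)$. The new plan is feasible, and none of its storage penalties exceeds the original one. The penalty on $x_2$ falls by at least $q\vartheta x_2'>N\Theta$, while the terms $\gamma$ rise by at most $N\Theta$ in total. This contradicts optimality. The case $x_1<-K$ is symmetric.
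\end{proof}

Let $\Omega$ be the set of pairs $(x,\omega)$ with $|\omega|\le\bar\omega$ such that, for $z=Gx$ and all $i\in\mc V_I$,
\begin{subequations}
\begin{gather}
|z_i|\le\bar z_i,\qquad|x_i+\mu_iz_i|\le K_i+c_i+\mu_i\bar z_i,\label{eq:poly}\\
\pm x_i>K_i\ \Longrightarrow\ \pm p_i\ge a_i .\label{eq:rule}
\end{gather}
\end{subequations}
It contains every pair with $|x|\le K$ and $|\omega|\le\bar\omega$.

\begin{theorem}[Positive invariance]
Suppose that Assumption~\ref{as:large} and the load condition \eqref{eq:load} hold, and that
\begin{equation}
\bar x_i\ge K_i+c_i+Nd_i+2\mu_i\bar z_i\quad\text{for all }i\in\mc V_I.
\label{eq:capacity}
\end{equation}
If $(x(0),\omega(0))\in\Omega$, then the network is recursively feasible and $(x(t),\omega(t))\in\Omega$ for all $t\ge0$, for all forecasts and costs allowed by Assumptions~\ref{as:forecast} and~\ref{as:large}.
\label{thm:large}
\end{theorem}
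\begin{proof}
By \eqref{eq:capacity}, the inequalities \eqref{eq:poly} imply $|x_i|\le\bar x_i-Nd_i$. Suppose that $(x,\omega)\in\Omega$ at time $t$ and that the announced voltages respect their limits. Multiplying \eqref{eq:defect} by $G$ gives $z^+\le z+g-p$.

If $x_i>K_i$, then $p_i\ge a_i$, so $z_i^+\le z_i-(a_i-g_i)$ and $x_i^+\le x_i+d_i$. Neither $z_i$ nor $x_i+\mu_iz_i$ increases. If $x_i\le K_i$, then
\[
z_i=x_i+(Az)_i\le K_i+(A\bar z)_i=\bar z_i-2\bar\omega_i .
\]
Since $g_i-p_i\le2\bar\omega_i$, we obtain $z_i^+\le\bar z_i$, and also $x_i^+\le K_i+c_i$. In both cases the upper bounds in \eqref{eq:poly} are preserved. The lower bounds follow in the same way.

Hence $|x_i^+|\le\bar x_i-Nd_i$, and Lemma~\ref{lem:push} applies with $x_1=x_i^+$. Every $\mathbb P_i(t)$ has a solution, the new plans respect the voltage limits, and \eqref{eq:push} is \eqref{eq:rule} at time $t+1$. Induction on $t$ completes the proof.
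\end{proof}

\subsection{Networks with arbitrary ratings}

If the ratings are more restrictive than the voltage limits, saturation no longer protects the batteries and lines. We must then show that the plans themselves stay small.

\begin{assumption}\ 
\begin{enumerate}
\item With $r_i,s_i>0$, $\Lambda_i,\varsigma_i\ge0$ and convex $\lambda_{i,k,t}\colon\Rset\to\Rset$,
\[
\gamma_{i,k,t}=\tfrac12\bigl(r_iu^2+s_i|\omega|^2+\Lambda_iP^2+\varsigma_iQ^2\bigr)+\lambda_{i,k,t}(P).
\]
\item Either $\varsigma_i=0$ for all $i$, or the network is uniform.
\item Each $\chi_i$ is in $C^2(\Rset^2)$, with $\chi_i(x,0)=\partial_u\chi_i(x,0)=0$. The norm of its Hessian and $|Y_i|^{-1}$ are at most $L$. In the linear model we take $L=0$ instead.
\end{enumerate}
\label{as:small}
\end{assumption}

This assumption holds for the rest of the section. Let $m_i=\min\{q_i,r_i\}$. The letter $C\ge1$ denotes constants that depend only on upper bounds for the node degrees and for $\kappa=\max_i(r_i+s_i+\Lambda_i)/m_i$. In particular, they depend neither on $N$ nor on the number of nodes.

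\begin{definition}[Revisions]
Let $y_k(t)$ be an array, extended by zero for $t<0$ and beyond its last index $k$. Its \emph{revision} and \emph{revision norm} are
\[
\Delta y_k(t)=y_k(t)-y_{k+1}(t-1),\quad\rev y=\sum_k\sup_{t\ge0}|\Delta y_k(t)| .
\]
\end{definition}
Telescoping gives $|y_k(t)|\le\rev y$. For a forecast, $\rev w$ adds the largest first estimate to the largest correction at each shorter lead time.

We study the optimality conditions with their nonlinear terms replaced by free \emph{residuals} $n^1,\dots,n^5$, of which $n^2$ and $n^5$ are complex. The \emph{auxiliary loop} consists of \eqref{eq:links} and, at each node and time,
\begin{subequations}
\label{eq:aux}
\begin{align}
x_{k+1}&=x_k-u_k+n^1_k,\label{eq:a}\\
w_k+u_k-\jmath Q_k&=\omega_k-b_k+n^2_k,\label{eq:b}\\
q(x_{k+1}+n^3_k)&=\alpha_k-\alpha_{k+1},\label{eq:c}\\
r(u_k+n^4_k)+\Lambda(w_k+u_k)&=\alpha_k-\re\beta_k,\label{eq:d}\\
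s(\omega_k+n^5_k)=\beta_k,\quad\varsigma Q_k&=\im\beta_k .\label{eq:e}
\end{align}
\end{subequations}
The first two equations hold for $0\le k<N$ and the others for $1\le k<N$, with $\alpha_k\in\Rset$, $\beta_k\in\mathbb C$ and $\alpha_N=0$.

Stage $0$ determines $u_0$, $Q_0$ and $x_1$. For $k\ge1$, the imaginary parts give, with $\tau=\varsigma/(s+\varsigma)$,
\begin{equation}
\im\omega_k=\tau\im(b_k-n_k^2)-(1-\tau)\im n_k^5 .
\label{eq:imag}
\end{equation}
The real parts are the Kirchhoff laws of a fictitious resistor \emph{ladder}. It has vertices $(k,1),(k,2),(k,3)$ for $1\le k<N$, a ground vertex identified with $(N,1)$, and the following branches.
\begin{center}
\begin{tabular}{lcc}
\hline
Branch & Resistance & Current\\
\hline
$(k,1)\to(k+1,1)$ & $q$ & $x_{k+1}+n_k^3$\\
$(k,1)\to(k,2)$ & $r$ & $u_k+n_k^4$\\
$(k,2)\to(k,3)$ & $\Lambda$ & $w_k+u_k$\\
$(k,3)\to$ ground & $s$ & $p_k+\re n_k^5$\\
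\hline
\end{tabular}
\end{center}
The potentials of $(k,1)$ and $(k,3)$ are $\alpha_k$ and $\re\beta_k$. The currents injected at $(k,1)$, $(k,2)$ and $(k,3)$ are, respectively,
\[
n_k^1+n_k^3+n_k^4-n_{k-1}^3,\quad w_k-n_k^4,\quad\re(b_k-n_k^2+n_k^5),
\]
with $x_1$ in place of $-n_0^3$ when $k=1$. If $\Lambda=0$, we merge $(k,2)$ and $(k,3)$.

The ladder is connected, so the auxiliary loop has a unique solution, which is linear in $w$, $n$ and the initial data. A unit injection produces nonnegative potentials by the maximum principle, and all of it flows to ground. Therefore \emph{the matrix $W$ that maps injections to the currents in the grounded branches is nonnegative, has unit column sums, and does not depend on $t$.}

Let $\zeta$ collect all entries of $(x,u,Q,\omega,b,\alpha/m,\beta/s)$.

\begin{lemma}
If all entries of $\omega$, $w$ and $n$, including the initial plans, have modulus at most $B$, then $|\zeta|\le CB$.
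\label{lem:static}
\end{lemma}
\begin{proof}
Since $|T_{ij}|\le1$, we have $|b|\le CB$. Then \eqref{eq:b} bounds $u$ and $Q$, \eqref{eq:e} gives $|\beta|\le2sB$, and \eqref{eq:d} gives $|\alpha|\le C(r+s+\Lambda)B$. Equation \eqref{eq:c} bounds $x_2,\dots,x_N$, and \eqref{eq:a} then bounds $x_1$ and $x_0$.
\end{proof}

\begin{lemma}[Conservation of revisions]
Suppose that the auxiliary loop starts from rest, that $\rev{w_i}\le\epsilon_i$, and that every residual array has revision norm at most $\nu$. Then
\[
\rev{\omega_i}\le(G\epsilon)_i+CH\nu .
\]
\label{lem:rev}
\end{lemma}
\begin{proof}
We restrict all suprema to $t\le\bar t$, which makes them finite, and let $\bar t\to\infty$ at the end.

From each equation of \eqref{eq:aux} with index $k<N-1$ at time $t$, subtract the one with index $k+1$ at time $t-1$. Keep the equations with $k=N-1$. The revisions then satisfy \eqref{eq:aux} with data $\Delta w,\Delta b,\Delta n$, except for one term. Because $x_{N-1}(t)=\Delta x_{N-1}(t)+x_N(t-1)$, the ladder receives the extra injection $x_N(t-1)$ at $(N-1,1)$. By \eqref{eq:links}, $\Delta x_0=\Delta\omega_0=0$, so
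\[
\Delta x_1=\Delta w_0+\re(\Delta b_0-\Delta n_0^2)+\Delta n_0^1 .
\]
Up to residual terms, the grounded branches now carry $\Delta p_1,\dots,\Delta p_{N-1}$ and $\Delta x_N(t)=x_N(t)$.

For any injections $f(t)$, the properties of $W$ give
\[
\sum_l\max_t|(Wf(t))_l|\le\sum_l\max_t|f_l(t)| .
\]
With $X_i=\max_t|x_{i,N}(t)|$, it follows that
\[
\rev{p_i}+X_i\le X_i+\epsilon_i+\rev{\re b_i}+C\nu .
\]
The terminal charge $X_i$ cancels. Furthermore, $\Delta b_k(t)=T\Delta\omega_{k+1}(t-1)$ for $k<N-1$, and $\Delta b_{N-1}=0$. Put $U_i=\rev{p_i}$ and $V_i=\rev{\im\omega_i}$. Together with \eqref{eq:imag}, we obtain
\begin{equation}
\begin{aligned}
U&\le AU+|\im T|V+\epsilon+C\nu\mathbf 1,\\
V_i&\le\tau_i\bigl(AV+|\im T|U\bigr)_i+\nu .
\end{aligned}
\label{eq:two}
\end{equation}
If all $\varsigma_i$ vanish, then $V\le\nu\mathbf1$. If the network is uniform, then $\im T=0$ and $V\le H\nu\mathbf1$. In both cases $U\le G(\epsilon+C\nu\mathbf1)$, and $\rev{\omega_i}\le U_i+V_i$ gives the claim.
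\end{proof}

The cancellation of $X_i$ is the reason why no terminal condition or long horizon is needed. For a forecast that changes arbitrarily, however, $\rev w$ grows with $N$. The next lemma removes this dependence.

\begin{lemma}[Arbitrary updates]
If all entries of $w$, $n$ and the initial data have modulus at most $\delta$, then the auxiliary loop satisfies $|\omega_{i,k}(t)|\le CH^2\delta$.
\label{lem:ring}
\end{lemma}
\begin{proof}
We compare the loop with a periodic version, marked by a tilde. It satisfies all of \eqref{eq:aux} for every $k$ modulo $N$, with the same $w$ and $n$, with $n^3_0=n^4_0=n^5_0=0$, and with $\tilde b_k(t)=T\tilde\omega_{k+1}(t-1)$. No boundary values are prescribed for $\tilde x_0$, $\tilde\omega_0$ or $\tilde\alpha_N$. We start it from $\tilde\omega_k(-1)=\omega_k(-1)$, $1\le k\le N$, and put $\tilde x_1(-1)=x(0)$.

The ladder is now a ring, grounded only through the vertices $(k,3)$. For each of the three families of vertices, the matrix from injections to ground currents is nonnegative and circulant with unit column sums. Its row sums are therefore one as well, and
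\[
\max_k|\tilde p_k(t)|\le\max_k|\re\tilde b_k(t)|+C\delta .
\]
Let $U_i$ and $V_i$ now be the maxima of $|\tilde p_{i,k}(t)|$ and $|\im\tilde\omega_{i,k}(t)|$ over $k$ and $-1\le t\le\bar t$. They satisfy \eqref{eq:two} with $\epsilon=0$ and $\nu=\delta$, so $|\tilde\omega|\le CH\delta$. The proof of Lemma~\ref{lem:static} then gives $|\tilde\zeta|\le CH\delta$.

Subtract the periodic solution from the original one, and redefine the entries $x_0$, $\omega_0$ and $b$ of the difference by \eqref{eq:links}, with $\omega_N=\alpha_N=0$. The result solves the auxiliary loop from rest, with zero forecast. Its only nonzero residuals are
\begin{align*}
n_0^1&=\tilde x_1(t-1)-\tilde x_0(t), & n_{N-1}^2&=\tilde b_{N-1}(t),\\
n_0^2&=\tilde\omega_1(t-1)-\tilde\omega_0(t), & n_{N-1}^3&=-\tilde\alpha_0(t)/q .
\end{align*}
Each of these four entries is at most $CH\delta$ in modulus, so the residual arrays have revision norm at most $CH\delta$. By Lemma~\ref{lem:rev}, $|\omega_k-\tilde\omega_k|\le CH^2\delta$ for $1\le k<N$. The bound for $k=0$ follows from \eqref{eq:links}.
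\end{proof}

We now return to the nonlinear, constrained problems.

\begin{theorem}[Horizon-independent feasibility]
There is a constant $C$, depending only on upper bounds for $\kappa$ and the degrees, with the following property. Let Assumption~\ref{as:small} hold, and let $w=w'+w''$ with $\rev{w_i'}\le\epsilon_i$. Suppose that all entries of $w''$ and of the initial data have modulus at most $\delta$, and that every $\lambda_{i,k,t}$ has Lipschitz constant at most $r_i\delta$. Put
\[
\varrho=\lVert G\epsilon\rVert_\infty+H^2\delta,\quad\hat\omega=G\epsilon+CH^2(\delta+L\varrho^2)\mathbf1 .
\]
Assume that
\begin{equation}
CLH^2\varrho\le1,\quad\hat\omega\le\bar\omega,\quad C\varrho\le\min_{i,j}\{\bar x_i,\bar u_i,\bar Q_i,\bar I_{ij}\}.
\label{eq:smallcond}
\end{equation}
Then the network is recursively feasible, and each $\mathbb P_i(t)$ has a unique solution. All plans satisfy $|\omega_{i,k}(t)|\le\hat\omega_i$ and $|x|,|u|,|Q|\le C\varrho$.
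\label{thm:small}
\end{theorem}
\begin{proof}
We construct a small solution of the optimality conditions, and then show that it is the closed loop.

\emph{Optimality conditions.} Omit the inequality constraints, and let $\mc L$ be the cost \eqref{eq:ocp} plus
\begin{multline*}
\sum_{k=1}^{N-1}\Bigl[\alpha_k\bigl(x_k-u_k+\chi(x_k,u_k)-x_{k+1}\bigr)\\
+\re\bigl(\beta_k^*(w_k+u_k-\jmath Q_k-\omega_k+b_k-\psi(\omega_k,b_k))\bigr)\Bigr].
\end{multline*}
Its variables are $(x_{k+1},u_k,\omega_k,Q_k)$ for $1\le k<N$, with $P_k=w_k+u_k$. Stationarity of $\mc L$ and the model equations are exactly \eqref{eq:aux} with
\begin{equation}
\begin{aligned}
n_k^1&=\chi(x_k,u_k),\qquad n_k^2=\psi(\omega_k,b_k),\\
n_k^3&=\alpha_{k+1}\partial_x\chi(x_{k+1},u_{k+1})/q,\\
n_k^4&\in\bigl(\alpha_k\partial_u\chi(x_k,u_k)+\partial\lambda_{k,t}(w_k+u_k)\bigr)/r,\\
n_k^5&=-\nabla_\omega\re\bigl(\beta_k^*\psi(\omega_k,b_k)\bigr)/s,
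\end{aligned}
\label{eq:res}
\end{equation}
where $n_{N-1}^3=0$.

\emph{A small solution.} Fix $R\ge0$. On the right of \eqref{eq:res}, replace every entry of $\zeta$ by its projection onto the disc of radius $R$. Since $|\chi|\le Lu^2/2$ and $|\nabla\chi|\le L|u|$, the truncated residuals satisfy $|n|\le\delta+3LR^2$.

At a given node and time, the solution of \eqref{eq:aux} is affine in $n$. The truncated formulas therefore define a map from this compact convex set of residuals into itself, with closed graph and nonempty convex values. Such a map has a fixed point by Kakutani's theorem \cite{kakutani}. Proceeding in $t$, we obtain a solution of the auxiliary loop with truncated residuals.

By linearity, this solution is the sum of the response to $w'$ from rest and the response to $w''$, $n$ and the initial data. Apply Lemma~\ref{lem:rev} with $\nu=0$ to the first and Lemma~\ref{lem:ring} to the second. Then apply Lemma~\ref{lem:static}, noting that $|w_{i,k}'|\le\epsilon_i\le(G\epsilon)_i$. For a constant $C_1\ge2$, independent of $R$, this gives
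\begin{align*}
|\omega_{i,k}(t)|&\le(G\epsilon)_i+C_1H^2(\delta+LR^2),\\
|\zeta|&\le C_1(\varrho+H^2LR^2).
\end{align*}
Take $R=2C_1\varrho$, and $C=4C_1^3$ in the statement. The first condition in \eqref{eq:smallcond} yields $H^2LR^2\le\varrho$ and $LR\le1/4$. Thus $|\zeta|\le R$, the truncation is inactive, and \eqref{eq:res} holds. Moreover, $|\omega_{i,k}(t)|\le\hat\omega_i$, and by Lemma~\ref{lem:walk} every predicted line current is at most $2R\le C\varrho$. All inequality constraints are satisfied.

\emph{Global optimality.} The Hessian of $\alpha_k\chi(x_k,u_k)$ has norm at most $mLR\le m/4$, and different $k$ involve disjoint variables. The Hessian of $\re(\beta_k^*\psi)$ in $\omega_k$ has norm at most $2sLR\le s/2$. The quadratic cost dominates these terms, so $\mc L$ is convex, and strongly convex in $(x,u,\omega)$. The constructed plan is stationary and hence minimises $\mc L$. On plans satisfying the model, $\mc L$ equals the cost. The constructed plan is therefore the unique solution of $\mathbb P_i(t)$ for the data \eqref{eq:links}. By induction on $t$, it coincides with the closed loop.
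\end{proof}

Taking $w'=0$ removes the rate limit altogether.

\begin{corollary}[Recursive feasibility]
Let Assumption~\ref{as:small} hold, and let $\ell$ be the smallest of the bounds $\bar x_i,\bar\omega_i,\bar u_i,\bar Q_i,\bar I_{ij}$. Suppose that all $\bar w_i$, the moduli of the initial data and all $\operatorname{Lip}(\lambda_{i,k,t})/r_i$ are at most
\[
\min\Bigl\{\frac{\ell}{2CH^2},\ \frac{1}{CLH^4}\Bigr\},
\]
where $1/0=\infty$. Then the network is recursively feasible for every $N\ge2$, however the forecasts and tariffs change.
\end{corollary}

\section{Evaluation of the conditions}
\label{sec:eval}

\subsection{A limit for every controller}

\begin{proposition}
Suppose that $w(t)=\bar w$ for all large $t$. If some trajectory of \eqref{eq:battery} and \eqref{eq:flow} satisfies \eqref{eq:limits} at all times, then $G(\bar w-e)\le\bar\omega$.
\label{prop:converse}
\end{proposition}
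\begin{proof}
By \eqref{eq:defect}, $z=Gx$ satisfies $z^+\ge z+G(\bar w-e)-\bar\omega$ for all large $t$, and $z$ is bounded.
\end{proof}

Consider the linear model of a uniform network, where $e=0$. The load condition \eqref{eq:load} is then $G\bar w<\bar\omega$, while $G\bar w\le\bar\omega$ is necessary even for a centralised controller with perfect forecasts and batteries of any finite size. Under Assumption~\ref{as:large} and \eqref{eq:capacity}, the scheme thus tolerates every load bound in the interior of the physically possible range.

The term $G\epsilon$ in Theorem~\ref{thm:small} is optimal in the same setting. The exact forecast with $w_k(t)=\epsilon$ for $t+k\ge N-1$, and zero before, has $\rev{w_i}=\epsilon_i$. Proposition~\ref{prop:converse} shows that $G\epsilon\le\bar\omega$ is necessary, and this is the voltage condition in \eqref{eq:smallcond} when $\delta=L=0$.

To illustrate the nonlinear terms, take the meshed test topology of \cite{source}, with lines 01, 02, 05, 07, 13, 16, 23, 29, 34, 38, 45, 47, 49 and 58. Let $Y_{ij}=-\jmath$ on each line and $\chi_i=0$, with common $\bar v$ and $\bar w$. Then $e_i\le h_i\bar v^2$, where $h_i$ counts the prosumer neighbours of $i$. If $\mc L_I$ is the grounded graph Laplacian, the largest entries of $\mc L_I^{-1}\mathbf1$ and $\mc L_I^{-1}h$ lie in $(3.46,3.47)$ and $(7.32,7.33)$. Hence \eqref{eq:load} holds if $3.47\bar w+9.33\bar v^2<\bar v$, and no controller succeeds if $3.46\bar w>\bar v+7.33\bar v^2$. For $\bar v=0.02$, the load condition holds for $\bar w\le0.0046$, and every controller fails for $\bar w\ge0.0067$.

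\subsection{Erratic forecasts}

In Theorem~\ref{thm:small}, a revision bound $\epsilon$ is amplified by at most $H$, whereas arbitrary forecasts are amplified by $H^2$. The second exponent cannot be lowered.

\begin{proposition}
Consider the linear model on a chain $0,1,\dots,M$ of identical lines, $M\ge2$, starting from rest and without inequality constraints. Let $r_i=s_i=1$, $\Lambda_i=\varsigma_i=0$ and $\lambda=0$. There are a horizon $N$, a common weight $q\ge1$ and forecasts bounded by $\delta>0$ for which some planned voltage has modulus greater than $H^2\delta/7$.
\end{proposition}
\begin{proof}
Here $G_{ij}=\deg(i)\min\{i,j\}$, so $H\le2M^2$. The vector $\bigl((-1)^j\sin\frac{\pi j}{2M}\bigr)_j$ is a left eigenvector of $A$ with eigenvalue $-\sigma$, where $\sigma=\cos\frac{\pi}{2M}$ and $1-\sigma\le\pi^2/(4H)$. Choose a real $\phi$ with $A\phi=-\sigma\phi$ and $\lVert\phi\rVert_\infty=1$, and set $w_k(t)=(-1)^t\delta\phi$.

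As $q\to\infty$, the loop converges on finite time intervals to the one in which $x_2=\dots=x_N=0$. In that loop, for $N\ge3$,
\begin{align*}
\Delta p_k&=\Delta w_k+\Delta b_k\qquad(k\ge2),\\
\Delta p_1&=\Delta w_0+\Delta w_1+\Delta b_0+\Delta b_1 .
\end{align*}
Thus $\Delta p_k(t)=(-1)^t\eta_k(t)\phi$, where $\eta_{N-1}=\delta$ and, for $t\ge1$,
\begin{align*}
\eta_k(t)&=2\delta+\sigma\eta_{k+1}(t-1)\qquad(2\le k\le N-2),\\
\eta_1(t)&=4\delta+\sigma\eta_1(t-1)+\sigma\eta_2(t-1).
\end{align*}
As $t\to\infty$ and then $N\to\infty$, $\eta_1$ tends to $(4-2\sigma)\delta/(1-\sigma)^2>2\delta/(1-\sigma)^2$. For suitable finite $N$, $t$ and $q$, an entry of $p_1(t)$ or $p_2(t-1)$ therefore exceeds $\delta/(1-\sigma)^2\ge16H^2\delta/\pi^4>H^2\delta/7$ in modulus.
\end{proof}

In this family $\kappa=2$ and the degrees are at most two, so the constant in Theorem~\ref{thm:small} is the same for all $M$.

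\subsection{The role of the cost}

Both examples below use the linear model with $N=2$.

\begin{example}[A rate limit alone does not suffice]
Take one prosumer with $q=r=s=\varsigma=\bar x=1$, $\Lambda=0$, tariff $\lambda(P)=3|P|$ and wide limits otherwise. Start from rest with the constant forecast $w=-\frac12$, so that $x_1=-\frac12$. At $P_1=0$ the smooth part of the cost has slope $\frac32<3$. The optimal plan therefore does not trade, and $x_2=-1$. If the load measured at $t=1$ exceeds its forecast by any amount, the next problem is infeasible. No positive rate limit can thus make every sublevel set invariant, and \cite[Theorem~5]{source} needs a further restriction. In our results, \eqref{eq:capacity} and \eqref{eq:smallcond} supply it by bounding the tariff relative to the storage.
\end{example}

\begin{example}[Neighbours' plans need not stay small]
Take the chain $0,1,2$ with identical lines, $w=0$, and the positive definite stage cost $x_{k+1}^2+u_k^2+2|\omega_k-\frac52x_k|^2$. Near the origin the minimiser is $\omega_1=\frac32x_1$. With its neighbours held at the reference voltage, each node obeys $x^+=-x/2$. The network obeys $x^+=\bigl(I-\frac32(I-A)\bigr)x$, and this matrix has the eigenvalue $1-\frac32(1+2^{-1/2})<-1$. Hence the separable cost in Theorem~\ref{thm:small} cannot be replaced by an arbitrary positive definite quadratic.
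\end{example}

\section{Conclusions and future work}

For networks of storage prosumers, we replaced the rate limit of \cite{source} on forecasts and neighbouring plans by conditions on the problem data, without adding constraints to the local problems. In voltage-limited networks with sufficient storage, saturation yields an explicit invariant set. With arbitrary ratings, small data and Assumption~\ref{as:small}, conservation of plan revisions yields bounds independent of the horizon.

The results use the structure of the electrical model and do not cover general node dynamics. In the AC model, the load condition can be void for wide voltage limits, long feeders or strongly varying $R/X$ ratios, and the range of Theorem~\ref{thm:small} shrinks as $H$ grows. Three cases remain open: line or power ratings that actually restrict the plans, priced reactive power in general non-uniform networks, and an exact load threshold for the AC equations.

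\end{document}
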